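\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Tl}{\Theta_{\ell_2}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{op}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{Deeper Linear Networks Need More Width\\ to Overfit Benignly}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

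\begin{abstract}
We prove upper and lower bounds on the excess risk of deep linear networks that gradient flow has trained to interpolation. Chatterji and Long gave an upper bound for networks that are wider than the input dimension and start with a small first layer and a large last layer. Our bounds allow all initialization scales, and widths down to the order of the number of outputs. At width $m$, sample size $n$ and any fixed depth, they reduce the earlier bound on the cost of the deep parameterization by a factor of order $m/n$, and they match up to constants in most regimes. They also reveal a threshold. With noisy labels and layers of unit scale, a network of depth $L$ overfits benignly if and only if the minimum $\ell_2$-norm interpolant does and $m\gg n^{1-1/L}s_k^{1/L}$, where $s_k$ is the trace of the tail of the covariance matrix. Finally, we show that shrinking the initial last layer does not drive the trained model to the minimum $\ell_2$-norm interpolant, which answers a question of Chatterji and Long.
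\end{abstract}

\section{Introduction}

A model with many parameters can fit noisy labels exactly and still predict well \cite{Zha17,Bel19}. This \emph{benign overfitting} is well understood in linear regression. There, gradient descent started at zero returns the minimum $\ell_2$-norm interpolant $\Tl$, whose risk is governed by the effective ranks of the covariance matrix \cite{BLLT20,TB23}. A deep linear network represents the same functions, but training selects a different interpolant. It is therefore a natural model in which to ask how depth, width and initialization affect benign overfitting.

Following work on balanced two-layer networks \cite{CLB22}, Chatterji and Long \cite{CL23} bounded the excess risk at any depth $L$ by the known bound for $\Tl$ plus an additional term $\Xi$. Their general bound on $\Xi$ involves the entire training trajectory. Their explicit bound concerns networks with identity middle layers and Gaussian outer layers of scales $\alpha$ and $\beta$. It requires $\alpha\le1$, a large $\beta$, and a width $m$ above the input dimension $d$. They asked whether this bound can be improved, whether the conditions on $\beta$ and $m$ can be relaxed, whether there are lower bounds, and whether the trained model tends to $\Tl$ as $\beta\to0$. We address all four questions.

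Our first main result applies to every initialization. It bounds $\Xi$ using only $\Tl$ and the initial weights. When the first layer is Gaussian, it also gives a formula for the risk that is accurate up to a factor $1+O(n^{-1/2})$.

Our second main result treats the random initialization of \cite{CL23} for all $\alpha,\beta>0$, at widths that need not grow with $d$ or $n$. For fixed depth, it improves the earlier bound on $\Xi$ by a factor of order $m/n$, and it comes with lower bounds. Both theorems describe training runs whose loss tends to zero. We prove that this happens at all scales if the middle layers receive an arbitrarily small random perturbation. No perturbation is needed if the first layer is small, or if $m\ge2n$ and the last layer is small.

For layers of unit scale and noisy labels, our bounds reduce to
\[
\Risk(\Theta)\asymp\Risk(\Tl)+\frac{m_\star}{m+m_\star},\qquad m_\star=n^{1-1/L}s_k^{1/L}.
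\]
Below the width $m_\star$, the excess risk is of constant order even when $\Risk(\Tl)\to0$. Such overfitting is called tempered \cite{Mal22}. The threshold grows with depth, and it is created by the label noise.

The analysis rests on two observations. It is known that the part of the first layer orthogonal to the data never moves \cite{MTVM21,CL23}. Under Gaussian initialization this part is also \emph{independent} of everything that does move, so $\Xi$ is determined by the norm of $A=W_L\cdots W_2$ after training. Second, the conservation laws of gradient flow force the gains of consecutive layers to be nearly monotone. This locates $\nm A$ without following the trajectory.

\paragraph{Organization.} Section~\ref{s:prelim} sets up the problem and Section~\ref{s:main} states the results. Their proofs occupy Sections~\ref{s:general}--\ref{s:cor}, and Section~\ref{s:disc} lists what remains open. Appendix~\ref{a:related} covers further related work, and Appendix~\ref{a:opt} contains the optimization arguments.

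\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\nm\cdot$ for the Euclidean or Frobenius norm, $\op\cdot$ for the operator norm, and $\sigma_i$ for the $i$th largest singular value. For a symmetric matrix $D$ and a nonzero vector or matrix $a$, put $D[a]=\Tr(a^\top Da)/\nm a^2$. The letter $c$ denotes positive constants that depend only on $c_x$ and $c_y$ below and may change from line to line. Throughout, $0<\delta<1/2$.

\subsection{Setting}
We use the setting of \cite{CL23}. The rows of $X\in\R^{n\times d}$ and $Y\in\R^{n\times q}$ are the training examples, and $d>n$.

\paragraph{Assumptions.}
\begin{enumerate}[label=(A.\arabic*),leftmargin=0.65in]
\item The examples are independent copies of a pair of row vectors $(x,y)$.
\item $x=\tilde x\Sigma^{1/2}$, where the components of $\tilde x$ are independent and $c_x$-sub-Gaussian, with mean zero and variance one.
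\item For some $\Theta^\star\in\R^{d\times q}$, the noise $y-x\Theta^\star$ is a mean-zero $c_y$-sub-Gaussian vector conditionally on $x$.
\item Almost surely, $X$ has rank $n$ and $Y\ne0$.
\end{enumerate}
These assumptions are in force throughout. The excess risk is
\[
\Risk(\Theta)=\E\nm{y-x\Theta}^2-\E\nm{y-x\Theta^\star}^2=\nm{\Sigma^{1/2}(\Theta-\Theta^\star)}^2 .
\]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Following \cite{BLLT20}, set
\[
s_j=\sum_{i>j}\lambda_i,\qquad r_j=\frac{s_j}{\lambda_{j+1}},\qquad R_j=\frac{s_j^2}{\sum_{i>j}\lambda_i^2},\qquad k=\min\{j\ge0:r_j\ge bn\},
\]
where $b\ge2$ is a sufficiently large constant. If $k$ is finite, then $d\ge bn$.

\subsection{Deep Linear Models}
A network of depth $L\ge2$ and width $m$ has layers $W_1\in\R^{m\times d}$, $W_2,\dots,W_{L-1}\in\R^{m\times m}$ and $W_L\in\R^{q\times m}$. It computes
\[
\Theta=(AW_1)^\top,\qquad A:=W_L\cdots W_2 .
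\]
All layers follow gradient flow on $\cL=\nm{Y-X\Theta}^2$. The weights always converge (Lemma~\ref{l:reduce}). Symbols without a time superscript refer to the limit unless we say otherwise. We say that \emph{training interpolates} if the limiting loss is zero.

Let the columns of $Q$ and $Q_\perp$ be orthonormal bases of the row span of $X$ and of its orthogonal complement. Put $U=W_1Q$ and $V=W_1Q_\perp$. The \emph{imbalances} are
\[
D_1=W_2^\top W_2-UU^\top,\qquad D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top\quad(1<j<L).
\]
They do not change during training, so they can be read off the initialization.

\begin{definition}[Random initialization]\label{d:init}
Let $\alpha,\beta>0$. The entries of $W_1^{(0)}$ are i.i.d.\ $\mathsf N(0,\alpha^2/m)$ and those of $W_L^{(0)}$ are i.i.d.\ $\mathsf N(0,\beta^2/m)$. The middle layers have any joint law under which, almost surely,
\[
\gamma:=2\sum_{j=2}^{L-1}\op{W_j^{(0)\top}W_j^{(0)}-I}\le\min\{\alpha^2,\beta^2,1/L\}.
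\]
These three groups of weights and the data are mutually independent. The initialization is \emph{smoothed} if $L=2$ or the middle layers have a joint density.
\end{definition}

Identity middle layers give the scheme of \cite{CL23}.\footnote{The definition in \cite{CL23} writes the variances as $\alpha^2$ and $\beta^2$, while the proofs there use $\alpha^2/m$ and $\beta^2/m$. We follow the proofs. Since we allow all scales, both readings are covered.} Drawing them uniformly from a small ball around the identity, of any admissible radius, gives a smoothed initialization.

\subsection{The Minimum $\ell_2$-norm Interpolant}
Let $\Tl=X^\top(XX^\top)^{-1}Y$. We measure its size by
\[
z=\nm\Tl/\sqrt q\qquad\text{and}\qquad\bar z=\op\Tl,
\]
so that $z\le\bar z\le\sqrt q\,z$. For noisy labels and a bounded signal, $z^2$ is typically of order $n/s_k$ (Lemma~\ref{l:z}). Under the hypotheses of \cite[Theorem~3.1]{CL23}, with probability at least $1-c\delta$,
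\[
\Risk(\Tl)\le\frac{cs_k}{n}\nm{\Theta^\star}^2+cq\log(q/\delta)\Big(\frac kn+\frac n{R_k}\Big).
\]
We state our results in terms of $\Risk(\Tl)$ itself, so this or any sharper estimate can be substituted.

\section{Main Results}\label{s:main}

\subsection{Excess Risk under Arbitrary Initialization}
Put $\nu_j=\sum_{i<j}\lambda_{\max}(D_i)$, so that $\nu_1=0$, and put $\Delta=\sum_{j<L}\op{D_j}$. Let $u_\star$ be the largest real solution of
\[
\prod_{j=1}^L(u+\nu_j)=z^2 .
\]
Since $z>0$, every factor $u_\star+\nu_j$ is positive.

\begin{theorem}\label{t:general}
For every initialization from which training interpolates,
\begin{equation}\label{e:A}
\frac{\nm\Tl^2}{\bar z^{2/L}+\Delta}\le\nm A^2\le\frac{\nm\Tl^2}{u_\star}.
\end{equation}
Moreover, there is a constant $c$ such that the following hold when $n\ge c\max\{k,\log(1/\delta)\}$.
\begin{enumerate}[(i)]
\item With probability at least $1-c\delta$, for every initialization from which training interpolates,
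\[
\Risk(\Theta)\le2\,\Risk(\Tl)+\frac{cs_k}{n}\cdot\frac{\op{V^{(0)}}^2\nm\Tl^2}{u_\star}.
\]
\item Let $W_1^{(0)}$ have i.i.d.\ $\mathsf N(0,\alpha^2/m)$ entries, independent of the data and the other layers. Define
\[
\Xi=\frac{\alpha^2}{m}\,\Tr(Q_\perp^\top\Sigma Q_\perp)\,\nm A^2 .
\]
With probability at least $1-c\delta$, the trace lies in $[s_k/2,\,cs_k]$ and, if training interpolates,
\[
\left|\frac{\Risk(\Theta)}{\Risk(\Tl)+\Xi}-1\right|\le\min\left\{\frac12,\ c\sqrt{\frac{\log(1/\delta)}n}\right\}.
\]
\end{enumerate}
\end{theorem}

Part (i) is the counterpart of \cite[Theorem~3.1]{CL23}. That result needs a bound on the weights at all times, the value of $\int_0^\infty\sqrt{\cL}\,dt$, and the condition $n\ge cr_0$. None of these appears here.

\subsection{Excess Risk under Random Initialization}
For $s>0$, let $u(s)$ be the positive solution of $\varphi(u)=s^2$, where
\[
\varphi(u)=u\,(u+\beta^2)(1+u)^{L-2}.
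\]
One can think of $u(s)$ as the amount by which every squared layer norm must grow for a scalar network with weights $0,1,\dots,1,\beta$ to reach the value $s$. Also define
\[
\rho=\alpha\Big(1+2\sqrt{\tfrac nm}\Big),\qquad\ell=\log\Big(e+\frac{\lambda_1n}{s_k}\Big),\qquad
\eta=\begin{cases}\beta^2&\text{if }L=2,\\ \min\{1,\beta^2\}&\text{if }L\ge3.\end{cases}
\]
The number $\rho$ is the order of the initial operator norm of the first layer on the span of the data.

\begin{theorem}\label{t:random}
There is a constant $c$ such that the following holds for all $\alpha,\beta>0$ and $L\ge2$. Initialize as in Definition~\ref{d:init}, and let
\[
n\ge c\max\{k,\log(1/\delta)\},\qquad m\ge c\,(q+\log(1/\delta)).
\]
With probability at least $1-c\delta$, if training interpolates, then
\[
\frac12\Risk(\Tl)+\frac{q\alpha^2s_k}{cm}\,\Gamma\ \le\ \Risk(\Theta)\ \le\ 2\,\Risk(\Tl)+\frac{cq\alpha^2s_k}{m}\,\Gamma,
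\]
where $\Gamma=\nm A^2/q$ has the following properties.
\begin{enumerate}[(a)]
\item In all cases, $\displaystyle\frac{z^2}{c\,(u(\bar z)+\rho^2)}\le\Gamma\le\frac{cz^2}{u(z)}$.
\item If $m\le n/2$ or $m\ge2n$, then $\Gamma\le c\,(\beta^2+L\bar z^2/\rho^2)$.
\item If $m\le n/2$ and $\rho^2\ge c\eta$, then $\Gamma\le cz^2/\rho^2$.
\item If $\rho^2\le\beta^2/16$ and $(L-2)\rho^2\le1/4$, then $\Gamma\ge\beta^2/16$.
\item If $m\ge cqn\ell$, then $\Gamma\ge\beta^2/(cq\ell)$.
\end{enumerate}
\end{theorem}

The interpolation hypothesis is supplied by the next proposition. Its proof, in Appendix~\ref{a:opt}, uses standard tools.

\begin{proposition}\label{p:opt}
Initialize as in Definition~\ref{d:init}.
\begin{enumerate}[(i)]
\item If the initialization is smoothed and $m\ge2q$, then training interpolates almost surely.
\item Let $n$ and $m$ be as in Theorem~\ref{t:random}. With probability at least $1-c\delta$, the loss decays exponentially whenever $\rho^2+\gamma<\min\{1,\beta^2/4\}$, and also whenever $m\ge2n$ and $4\beta^2+\gamma<\min\{1,\alpha^2/144\}$. This includes identity middle layers, for which $\gamma=0$.
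\end{enumerate}
\end{proposition}

\paragraph{Comparison with the earlier bound.} Theorem~3.2 of \cite{CL23} assumes, among other things, that $\alpha\le1$, $\beta\ge c$, $m\ge cd$ and $n\ge cr_0$. The bound it gives on $\Xi$ is at least a constant times
\begin{equation}\label{e:old}
\frac{\alpha^2s_k}{n}\Big[q\beta^2+L^2(\alpha+1/L)^4\,\frac{\lambda_1n^2}{s_k^2}\big(\lambda_1\nm{\Theta^\star}^2+q\big)\Big].
\end{equation}
For $\beta\ge1$ we have $z^2/u(z)\le2e\beta^2+Lz^2$, as one sees by comparing $u(z)$ with $1/L$. Hence (a) and Lemma~\ref{l:z} give
\begin{equation}\label{e:new}
\Xi\le\frac{c\alpha^2s_k}{m}\Big[q\beta^2+L\Big(\nm{\Theta^\star}^2+\frac{qn}{s_k}\Big)\Big].
\end{equation}
Under their hypotheses $\lambda_1n\ge s_k$, so \eqref{e:new} is at most $cL^3n/m$ times \eqref{e:old}, and $n/m\le n/d$. In that regime Proposition~\ref{p:opt}(ii) gives interpolation for $\alpha<(1+2\sqrt{n/m})^{-1}$. For the remaining values $\alpha\le1$, our bounds apply wherever the optimization analysis of \cite{CL23} gives interpolation.

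\paragraph{Sharpness.} Fix $q$ and $L$, let constants depend on them, and write $u=u(z)$. We have $u(\bar z)\le qu$, because $\varphi(qu)\ge q\varphi(u)$. We also have $z^2/u=(u+\beta^2)(1+u)^{L-2}$, which is always at least $\beta^2$ and is of order $\beta^2$ when $u\le\eta$. With these facts, Theorem~\ref{t:random} determines $\Gamma$ as follows. Here $\ll$ and $\gg$ mean separation by a large enough constant factor.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Regime & Order of $\Gamma$ & Parts used\\ \hline
$\rho^2\lesssim u$ or $\rho^2\ll\eta$ & $z^2/u$ & (a), (d)\\
$m\le n/2$ and $\rho^2\gg\eta$ & $z^2/(u+\rho^2)$ & (a), (c)\\
$m\ge2n$ and $\alpha\beta\lesssim z$ & $z^2/(u+\alpha^2)$ & (a), (b)\\
$m\gg n\ell$, any $\alpha,\beta$ & $\beta^2+z^2/(u+\alpha^2)$, up to a factor $\ell$ & (a), (b), (e)\\ \hline
\end{tabular}
\end{center}

We now give two consequences. The first is the width threshold, which holds for any bounded initialization of the layers after the first.

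\begin{corollary}\label{c:width}
Fix $q$, $L\ge2$ and $\alpha,K,\sigma>0$. There is a $C$, depending only on these and on $c_x,c_y$, with the following property. Suppose that
\begin{itemize}
\item the first layer is initialized as in Theorem~\ref{t:general}(ii);
\item each coordinate of the noise has conditional variance at least $\sigma^2$;
\item $n\ge C\max\{k,\ s_k,\ s_k\nm{\Theta^\star}^2,\ \log(1/\delta)\}$.
\end{itemize}
Let $m_\star=n^{1-1/L}s_k^{1/L}$. For each width $m$, with probability at least $1-c\delta$, if $\op{W_j^{(0)}}\le K$ for all $j\ge2$ and training interpolates, then
\[
\frac12\Risk(\Tl)+\frac1C\cdot\frac{m_\star}{m+m_\star}\ \le\ \Risk(\Theta)\ \le\ 2\,\Risk(\Tl)+C\,\frac{m_\star}{m+m_\star}.
\]
For a smoothed initialization with $m\ge c(q+\log(1/\delta))$, both conditions hold with probability at least $1-c\delta$, with $K=2\max\{1,\beta\}$.
\end{corollary}

Consider the spiked example of \cite{CL23}, in which $d=n^2$, five eigenvalues equal $1$, and the others equal $1/n^2$. Let $\nm{\Theta^\star}=1$. Then $s_k\asymp1$ and $\Risk(\Tl)\to0$. The earlier theorem requires $m\ge cn^2$. Under a smoothed initialization with $\alpha=\beta=1$, Corollary~\ref{c:width} shows that the exact requirement is $m/n^{1-1/L}\to\infty$. At width $n^{0.6}$, for instance, two layers overfit benignly and three do not.

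If the noise is removed from this example, then $z\le1$, and (a) gives $\Xi=O(1/m)$ at every fixed depth. So it is the noise that makes three layers fail. In \cite{CL23}, $\Xi$ is counted as bias, and the harm of fitting noise is concluded to be unaffected by the parameterization. The example shows that this conclusion fails for narrow networks. Fitting the noise makes $A$ large, and $A$ then amplifies the untrained part of the first layer.

The scale of the first layer matters as well. In the noisy example, take identity middle layers, $\beta=1$, and first-layer variance $1/d$, so that $\alpha^2=m/d$. Proposition~\ref{p:opt}(ii) and (a) then give $\Xi=O(1/n)$ already at the constant width $c(q+\log(1/\delta))$.

The second consequence concerns the limit $\beta\to0$.

\begin{corollary}\label{c:beta}
In the setting of Theorem~\ref{t:random}, let the middle layers start at the identity, and let $m\ge2n$ and $\beta<\min\{1,\alpha\}/24$. With probability at least $1-c\delta$, training interpolates and
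\[
\frac{qd}{cm}\cdot\frac{\alpha^2z^2}{\bar z^{2/L}+\alpha^2}\ \le\ \nm{\Theta-\Tl}^2\ \le\ \frac{cqd}{m}\big(\alpha^2\beta^2+L\bar z^2\big).
\]
\end{corollary}

The lower bound does not involve $\beta$, so $\Theta$ does not tend to $\Tl$ as $\beta\to0$. The upper bound shows that the remaining relative distance is small when $m/d$ is large. This is consistent with the simulations of \cite{CL23}, which use $m=10(d+q)$.

\section{Proof of Theorem~\ref{t:general}}\label{s:general}

We begin by separating the weights that move from those that do not. The decomposition \eqref{e:decomp} is due to \cite{CL23}, and the conservation law to \cite{ACH18,DHL18}.

\begin{lemma}\label{l:reduce}
Let $Z=\Tl^\top Q$ and $S=Q^\top X^\top$. The matrix $V$ is constant in time, and $(U,W_2,\dots,W_L)$ follows gradient flow on $\nm{(AU-Z)S}^2$. This flow conserves each $D_j$ and converges to a critical point. If training interpolates, then $AU=Z$ and
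\begin{equation}\label{e:decomp}
\Theta=\Tl+Q_\perp V^{(0)\top}A^\top .
\end{equation}
\end{lemma}
\begin{proof}
We have $X^\top=QS$ and $Y^\top=ZS$, so $\cL=\nm{(AU-Z)S}^2$. This does not involve $V$, and $W_1\mapsto(U,V)$ is a linear isometry, which proves the first claim. The reduced flow trains a linear network on the invertible data matrix $S$. For the squared loss and a data matrix of full row rank, gradient flow conserves the imbalances, exists for all time and converges to a critical point \cite[Lemma~2 and Theorem~5]{BRTW22}. Zero loss means $AU=Z$. Finally, $\Theta=QU^\top A^\top+Q_\perp V^\top A^\top$ and $QZ^\top=\Tl$.
\end{proof}

Note that $\nm Z^2=qz^2$ and $\op Z=\bar z$. Next we follow a signal through the network, in each direction.

\begin{definition}[Gains]
Given a nonzero matrix $a_L$ with $q$ rows, put $a_{j-1}=W_j^\top a_j$ for $j\ge2$ and $a_0=U^\top a_1$. The \emph{backward gains} are $g_j=\nm{a_{j-1}}^2/\nm{a_j}^2$. Given a unit vector $f_1\in\R^m$, put $f_j=W_jf_{j-1}$ for $j\ge2$. The \emph{forward gains} are $h_1=\nm{U^\top f_1}^2$ and $h_j=\nm{f_j}^2/\nm{f_{j-1}}^2$ for $j\ge2$.
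\end{definition}

\begin{lemma}\label{l:gain}
Let $1\le j<L$. If $a_j\ne0$, then $g_{j+1}\le g_j+D_j[a_j]$. If $f_j\ne0$, then $h_{j+1}\ge h_j+D_j[f_j]$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\nm{a_j}^2=\langle a_{j+1},W_{j+1}a_j\rangle\le\nm{a_{j+1}}\,\nm{W_{j+1}a_j}$. Therefore
\[
g_{j+1}\le(W_{j+1}^\top W_{j+1})[a_j]=g_j+D_j[a_j].
\]
For $j\ge2$, the same argument gives $h_j\le(W_jW_j^\top)[f_j]=h_{j+1}-D_j[f_j]$. For $j=1$, we have $h_2=h_1+D_1[f_1]$ by definition.
\end{proof}

The remaining two lemmas are probabilistic. We use the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver18}: if $w$ has independent mean-zero sub-Gaussian coordinates and $H$ is a fixed matrix, then with probability at least $1-2e^{-t}$,
\[
|w^\top Hw-\E\,w^\top Hw|\le c\big(\sqrt t\,\nm H+t\op H\big).
\]
Let $P$ project onto the top $k$ eigenvectors of $\Sigma$. Put $X_{\rm h}=XP$, $X_{\rm t}=X(I-P)$ and $\Sigma_{\rm t}=\Sigma(I-P)$.

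\begin{lemma}\label{l:data}
If $n\ge c\max\{k,\log(1/\delta)\}$, then with probability at least $1-c\delta$,
\begin{gather*}
\tfrac12s_kI\preceq X_{\rm t}X_{\rm t}^\top\preceq2s_kI,\qquad \tfrac12s_k\le\smin^2(X)\le\op X^2\le4\lambda_1n+2s_k,\\
\op{Q_\perp^\top\Sigma Q_\perp}\le cs_k/n,\qquad\tfrac12s_k\le\Tr(Q_\perp^\top\Sigma Q_\perp)\le cs_k .
\end{gather*}
\end{lemma}
\begin{proof}
For a unit vector $v\in\R^n$ we have $\nm{X_{\rm t}^\top v}^2=w^\top\Sigma_{\rm t}w$, where $w=\sum_iv_i\tilde x_i^\top$ has independent sub-Gaussian coordinates of variance one. The definition of $k$ gives $\op{\Sigma_{\rm t}}\le s_k/(bn)$ and $\nm{\Sigma_{\rm t}}^2\le s_k^2/(bn)$. Apply Hanson--Wright with $t=4n$ on a $1/4$-net of the sphere with at most $9^n$ points. This yields $\op{X_{\rm t}X_{\rm t}^\top-s_kI}\le s_k/2$ when $b$ is large enough.

The whitened top $k$ coordinates of the examples form an $n\times k$ matrix with independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-t^2}$, its singular values are within $c(\sqrt k+t)$ of $\sqrt n$ \cite[Theorem~4.6.1]{Ver18}. So we may assume that they lie in $[\sqrt n/2,2\sqrt n]$. Since $XX^\top=X_{\rm h}X_{\rm h}^\top+X_{\rm t}X_{\rm t}^\top$, the first line follows.

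If $v$ is a unit vector with $Xv=0$, then $X_{\rm h}v=-X_{\rm t}v$, and so
\[
v^\top\Sigma v\le\frac4n\nm{X_{\rm h}v}^2+\lambda_{k+1}\le\frac{9s_k}n .
\]
This bounds the operator norm. The top $k$ eigenvalues of $\Sigma$ contribute at most $k\cdot9s_k/n$ to the trace. The contribution of $\Sigma_{\rm t}$ lies between $s_k-n\lambda_{k+1}\ge s_k/2$ and $s_k$.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $w\sim\mathsf N(0,H)$ with $\op H\le c\Tr(H)/n$, let $v$ be a fixed vector, and let $\log(1/\delta)\le n$. With probability at least $1-4\delta$,
\[
\big|\nm{v+w}^2-\nm v^2-\Tr H\big|\le c'\sqrt{\frac{\log(1/\delta)}n}\,\big(\nm v^2+\Tr H\big).
\]
\end{lemma}
\begin{proof}
Put $t=\log(1/\delta)$. By \cite[Lemma~1]{LM00}, with probability at least $1-2\delta$,
\[
\big|\nm w^2-\Tr H\big|\le2\sqrt{t\op H\Tr H}+2t\op H .
\]
Also $|\langle v,w\rangle|\le\nm v\sqrt{2t\op H}$ with probability at least $1-2\delta$. Now use the bound on $\op H$ and $2\nm v\sqrt{\Tr H}\le\nm v^2+\Tr H$.
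\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Take $a_L=I_q$. Then $a_1=A^\top$ and $a_0=Z^\top\ne0$, so $g_1=\nm Z^2/\nm A^2$ and $\prod_jg_j=z^2$. Lemma~\ref{l:gain} gives $0<g_j\le g_1+\nu_j$. Thus $\prod_j(g_1+\nu_j)\ge z^2$, with all factors positive. The product is increasing in that range, so $g_1\ge u_\star$. This is the upper bound in \eqref{e:A}.

For the lower bound, let $\mu=\op U^2$ and let $f_1$ be a top left singular vector of $U$. Then $h_1=\mu$. Applying $Z=AU$ to the matching right singular vector gives the first of the inequalities
\begin{equation}\label{e:mu}
\bar z^2\ge\mu\nm{Af_1}^2,\qquad\nm A^2\ge\nm Z^2/\mu,
\end{equation}
and the second is immediate from $Z=AU$. If $\mu>\Delta$, Lemma~\ref{l:gain} shows inductively that every $h_j\ge\mu-\Delta$, so $\bar z^2\ge(\mu-\Delta)^L$. In either case $\mu\le\bar z^{2/L}+\Delta$, and \eqref{e:A} follows.

By \eqref{e:decomp},
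\[
\Risk(\Theta)\le2\,\Risk(\Tl)+2\op{Q_\perp^\top\Sigma Q_\perp}\op{V^{(0)}}^2\nm A^2 .
\]
Together with \eqref{e:A} and Lemma~\ref{l:data}, this proves (i).

For (ii), condition on $X$, $Y$, $U^{(0)}$ and $W_2^{(0)},\dots,W_L^{(0)}$. By Lemma~\ref{l:reduce}, these determine $A$ and whether training interpolates. By rotation invariance, $V^{(0)}$ still has i.i.d.\ $\mathsf N(0,\alpha^2/m)$ entries. Hence $w=\mathrm{vec}(\Sigma^{1/2}Q_\perp V^{(0)\top}A^\top)$ is a centered Gaussian vector with covariance
\[
H=\frac{\alpha^2}m\,(AA^\top)\otimes\big(\Sigma^{1/2}Q_\perp Q_\perp^\top\Sigma^{1/2}\big).
\]
We have $\Tr H=\Xi$, and $\op H\le c\,\Xi/n$ on the event of Lemma~\ref{l:data}. Apply Lemma~\ref{l:gauss} with $v=\mathrm{vec}(\Sigma^{1/2}(\Tl-\Theta^\star))$. The relative error is at most $1/2$ once $n/\log(1/\delta)$ is large enough.
\end{proof}

\section{Proof of Theorem~\ref{t:random}}\label{s:random}

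By Theorem~\ref{t:general}(ii), only the estimates on $\Gamma$ remain. They hold deterministically once the data satisfy Lemma~\ref{l:data} and the initial weights have the following properties.

\begin{definition}\label{d:good}
An initialization as in Definition~\ref{d:init} is \emph{good} if
\begin{enumerate}[(G1)]
\item $\op{U^{(0)}}\le\rho$ and, when $m\le n/2$ or $m\ge2n$, also $\sigma_{\min\{m,n\}}(U^{(0)})\ge\rho_-:=\rho/12$;
\item the $q$ singular values of $W_L^{(0)}$ lie in $[\beta/2,2\beta]$;
\item $\nm{A^{(0)}U^{(0)}}^2\le18\alpha^2\beta^2qn/m$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:good}
If $n\ge c\log(1/\delta)$, then (G1) holds with probability at least $1-c\delta$. If also $m\ge c(q+\log(1/\delta))$, then the initialization is good with probability at least $1-c\delta$.
\end{lemma}
\begin{proof}
For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{Ver10}. For the two parts of (G1), take $t=\sqrt n$ and $t=0.04\sqrt{\max\{m,n\}}$. For (G2), take $t=\sqrt m/4$. Given (G2), we have $\op{A^{(0)}}\le3\beta$. Since $U^{(0)}$ is independent of $A^{(0)}$, the left side of (G3) is then stochastically dominated by $(9\alpha^2\beta^2/m)\chi^2_{qn}$, and $\chi^2_{qn}\le2qn$ with probability at least $1-e^{-n/8}$.
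\end{proof}

For the rest of this section the initialization is good. We track the changes in the two outer layers,
\[
T=UU^\top-U^{(0)}U^{(0)\top},\qquad T'=W_L^\top W_L-W_L^{(0)\top}W_L^{(0)} .
\]
As quadratic forms, $T$ is nonpositive on $\ker U^\top$ and $T'$ is nonpositive on $\ker W_L$.

\begin{lemma}\label{l:chain}
The following hold at all times and in the limit.
\begin{enumerate}[(1)]
\item For any two of the matrices $T$, $T'$ and $W_j^\top W_j-I$ $(1<j<L)$, the ordered eigenvalues differ by at most $\gamma$. Moreover $T\succeq-\rho^2I$, $T'\succeq-4\beta^2I$ and $T\succeq-5\beta^2I$. If $L\ge3$, then $T\succeq-2I$.
\item Let $a_1\ne0$ and $\xi=T[a_1]$. Then $g_1=\xi+(U^{(0)}U^{(0)\top})[a_1]\ge\xi$, and
\[
g_j\le\min\{1+\xi+\gamma,\ g_2+\gamma\}\quad(1<j<L),\qquad g_L\le\xi+\gamma+4\beta^2 .
\]
\item Let $\xi=T[f_1]$ satisfy $1+\xi-\gamma>0$. Then
\[
h_j\ge1+\xi-\gamma\quad(1<j<L),\qquad h_L\ge T'[f_{L-1}]\ge\xi-\gamma .
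\]
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds $T\succeq-\rho^2I$ and $T'\succeq-4\beta^2I$ follow from (G1) and (G2). If $L=2$, conservation of $D_1$ says that $T=T'$, and the rest follows from Lemma~\ref{l:gain}.

Let $L\ge3$ and $\epsilon_j=\op{W_j^{(0)\top}W_j^{(0)}-I}$, so that $\gamma=2\sum_j\epsilon_j$. The middle layers are square, so $W_j^\top W_j$ and $W_jW_j^\top$ have the same eigenvalues. Conservation gives
\[
\op{W_2^\top W_2-I-T}=\epsilon_2,\qquad\op{W_{L-1}W_{L-1}^\top-I-T'}=\epsilon_{L-1},
\]
and $\op{D_j}\le\epsilon_j+\epsilon_{j+1}$ for $1<j<L-1$. These errors sum to $\gamma$, so Weyl's inequality proves (1).

For (2), Lemma~\ref{l:gain} gives $g_2\le1+\xi+\epsilon_2$, then $g_{j+1}\le g_j+\epsilon_j+\epsilon_{j+1}$ for $1<j<L-1$, and finally $g_L\le g_{L-1}+4\beta^2-1+\epsilon_{L-1}$. For (3), it gives $h_2\ge1+\xi-\epsilon_2$, then $h_{j+1}\ge h_j-\epsilon_j-\epsilon_{j+1}$ for $1<j<L-1$, and finally $T'[f_{L-1}]\ge h_{L-1}-1-\epsilon_{L-1}$. In each case, add up the inequalities.
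\end{proof}

We also need to know that a direction of large growth stays away from the kernel of an outer layer.

\begin{lemma}\label{l:angle}
Let $\tau>0$ and $\xi\ge20\tau$. Let $H$ be symmetric with $-\tau I\preceq H\preceq(\xi+2\tau)I$, and nonpositive on a subspace $N$. Then every unit vector $v$ with $H[v]\ge\xi$ satisfies $\dist(v,N)^2\ge1/2$.
\end{lemma}
\begin{proof}
Split $v$ into its components in $N$ and $N^\perp$. The triangle inequality for the seminorm defined by $H+\tau I$ gives
\[
\sqrt{\xi+\tau}\le\sqrt\tau+\sqrt{\xi+3\tau}\,\dist(v,N).
\]
The resulting lower bound on $\dist(v,N)$ increases with $\xi/\tau$, and $(\sqrt{21}-1)^2/23>1/2$.
\end{proof}

\begin{lemma}\label{l:U}
If training interpolates, then $\op U^2\le\max\{42\rho^2,\,12u(\bar z)\}$.
\end{lemma}
\begin{proof}
Suppose that $\mu=\op U^2\ge42\rho^2$, and let $f_1$ be a top left singular vector of $U$. Then $T[f_1]\ge\mu-\rho^2$. Since $\gamma\le\rho^2$, Lemma~\ref{l:chain} gives $h_j\ge1+\mu/12$ for $1<j<L$, as well as
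\[
h_L\ge T'[f_{L-1}]\ge\mu-2\rho^2,\qquad-2\rho^2I\preceq T'\preceq(\mu+\rho^2)I .
\]
Apply Lemma~\ref{l:angle} to $T'$ and $f_{L-1}/\nm{f_{L-1}}$, with $\tau=2\rho^2$, $\xi=\mu-2\rho^2$ and $N=\ker W_L$. It gives $h_L\ge\sigma_q^2(W_L)/2$, and Weyl's inequality gives $\sigma_q^2(W_L)\ge\beta^2/4-2\rho^2$. Averaging our two bounds on $h_L$,
\[
h_L\ge\frac13(\mu-2\rho^2)+\frac23\Big(\frac{\beta^2}8-\rho^2\Big)\ge\frac{\mu+\beta^2}{12}.
\]
By \eqref{e:mu}, $\bar z^2\ge\mu\prod_{j\ge2}h_j\ge\varphi(\mu/12)$. Hence $\mu\le12u(\bar z)$.
\end{proof}

\begin{lemma}\label{l:wide}
If training interpolates and $m\ge2n$, then $\op A^2\le c(\beta^2+L\bar z^2/\rho^2)$.
\end{lemma}
\begin{proof}
Let $a_L$ be a top left singular vector of $A$. Put $\xi=T[a_1]$, $\hat a=a_1/\nm{a_1}$ and $N=\ker U^\top$. We have $\op A^2=\prod_{j\ge2}g_j$ and $g_1\op A^2\le\bar z^2$. So it suffices to show that $g_1\ge\rho_-^2/(cL)$ or $\op A^2\le c\beta^2$. We will use
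\begin{equation}\label{e:g1}
g_1\ge\sigma_n^2(U)\,\dist(\hat a,N)^2,\qquad\sigma_n^2(U)\ge\rho_-^2+\lambda_{\min}(T).
\end{equation}

\emph{Case 1: $\xi\ge100\beta^2$.} Let $\bar\xi=\lambda_{\max}(T)\ge\xi$. Lemma~\ref{l:chain}(3), applied to a top eigenvector of $T$, and Lemma~\ref{l:chain}(2) give
\[
(\bar\xi-\gamma)(1+\bar\xi-\gamma)^{L-2}\le\op A^2\le(\xi+\gamma+4\beta^2)(1+\xi+\gamma)^{L-2}.
\]
Hence $\bar\xi\le\xi+2\gamma+4\beta^2\le\xi+6\beta^2$. Lemma~\ref{l:angle} now applies to $T$ with $\tau=5\beta^2$, and \eqref{e:g1} gives $\rho_-^2\le2g_1+5\beta^2$. Since $g_1\ge\xi\ge100\beta^2$, we get $\rho_-^2\le3g_1$.

\emph{Case 2: $L\ge3$ and $g_2\ge1+2/L$.} For a unit vector $v\in N$ we have $\nm{W_2v}^2=T[v]+\nm{W_2^{(0)}v}^2\le1+1/L$. Therefore
\[
\langle v,\hat a\rangle^2=\frac{\langle W_2v,a_2\rangle^2}{\nm{a_1}^2}\le\frac{1+1/L}{g_2}\le\frac{L+1}{L+2}.
\]
So $\dist(\hat a,N)^2\ge1/(L+2)$, and \eqref{e:g1} gives $\rho_-^2\le(L+2)g_1+2$. Also $g_1\ge\xi\ge g_2-1-\gamma\ge1/L$. Thus $\rho_-^2\le(3L+2)g_1$.

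\emph{Case 3: neither of the above.} Lemma~\ref{l:chain}(2) gives $g_L\le105\beta^2$ and $g_j\le1+3/L$ for $1<j<L$. Hence $\op A^2\le105e^3\beta^2$.
\end{proof}

Only part (e) needs information about the trajectory. It is provided by the next lemma, proved in Appendix~\ref{a:opt}.

\begin{lemma}\label{l:lazy}
There is a constant $c_1$ such that the following holds on the event of Lemma~\ref{l:data}. If the initialization is good, $m\ge2n$ and $\nm{A^{(0)}U^{(0)}-Z}^2\le\alpha^2\beta^2/(c_1\ell)$, then training interpolates and $\sigma_q(A)\ge\beta/c_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:random}]
Work on the events of Theorem~\ref{t:general}(ii), Lemma~\ref{l:data} and Lemma~\ref{l:good}, and suppose that training interpolates. The first of these gives the two bounds on the risk. Take $a_L=I_q$ and $\xi=T[a_1]$, so that $\Gamma=\prod_{j\ge2}g_j=z^2/g_1$.

\emph{Part (a).} The lower bound follows from \eqref{e:mu} and Lemma~\ref{l:U}. For the upper bound, Lemma~\ref{l:chain}(2) gives
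\[
z^2\le g_1(g_1+5\beta^2)(1+g_1+1/L)^{L-2}\le5e\,\varphi(g_1)\le\varphi(5eg_1).
\]
Hence $g_1\ge u(z)/(5e)$.

\emph{Parts (b) and (c).} For $m\ge2n$, use Lemma~\ref{l:wide} and $\Gamma\le\op A^2$. For $m\le n/2$, we have $U^{(0)}U^{(0)\top}\succeq\rho_-^2I$, so $g_1\ge\xi+\rho_-^2$. If $\xi\ge0$, this gives $\Gamma\le z^2/\rho_-^2$. If $\xi<0$, Lemma~\ref{l:chain}(2) gives $\Gamma\le5e\beta^2$. This proves (b). By Lemma~\ref{l:chain}(1), $\xi\ge-5\eta$. So $g_1\ge\rho_-^2/2$ when $\rho_-^2\ge10\eta$, which proves (c).

\emph{Part (d).} Lemma~\ref{l:chain}(1) and Weyl's inequality give, at all times,
\begin{equation}\label{e:small}
\sigma_q^2(W_L)\ge\beta^2/4-\rho^2-\gamma,\qquad\smin^2(W_j)\ge1-\rho^2-\gamma\quad(1<j<L).
\end{equation}
Under the hypotheses of (d), it follows that $\Gamma\ge\sigma_q^2(A)\ge(\beta^2/8)(1-2(L-2)\rho^2)\ge\beta^2/16$.

\emph{Part (e).} By (G3) and the assumption on $m$, we have $\nm{A^{(0)}U^{(0)}}^2\le\alpha^2\beta^2/(4c_1\ell)$. If $qz^2$ obeys the same bound, Lemma~\ref{l:lazy} gives $\Gamma\ge\beta^2/c_1^2$. Otherwise $z^2/\rho^2\ge\beta^2/(cq\ell)$, because $\rho\le3\alpha$. In addition, $z^2/u(\bar z)\ge\bar z^2/(q\,u(\bar z))\ge\beta^2/q$. The lower bound in (a) then gives the claim.
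\end{proof}

\section{Proofs of Corollaries~\ref{c:width} and~\ref{c:beta}}\label{s:cor}

We first estimate the norm of $\Tl$.

\begin{lemma}\label{l:z}
If $n\ge c\max\{k,\log(1/\delta)\}$, then with probability at least $1-c\delta$,
\[
\nm\Tl^2\le c\big(\nm{\Theta^\star}^2+qn/s_k\big).
\]
Under the hypotheses of Corollary~\ref{c:width}, we also have $\nm\Tl^2\ge\sigma^2n/(8s_k)$ with probability at least $1-c\delta$.
\end{lemma}
\begin{proof}
Condition on an $X$ that satisfies Lemma~\ref{l:data}. The noise $\Omega=Y-X\Theta^\star$ is a sub-Gaussian vector in $\R^{nq}$, so $\nm\Omega^2\le cqn$ with probability at least $1-\delta$. The upper bound follows from $\nm\Tl\le\nm{\Theta^\star}+\nm\Omega/\smin(X)$.

For the lower bound, write the first column of $Y$ as $v=X\theta+w$, where $\theta$ and $w$ are the first columns of $\Theta^\star$ and $\Omega$. Let $\Pi$ project onto the orthogonal complement of the span of $X\theta$ and the columns of $X_{\rm h}$. Its rank is at least $n-k-1\ge n/2$. By Hanson--Wright, $\nm{\Pi v}^2=\nm{\Pi w}^2\ge\sigma^2n/4$ with probability at least $1-c\delta$. Cauchy--Schwarz now gives
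\[
\nm\Tl^2\ge v^\top(XX^\top)^{-1}v\ge\frac{\langle v,\Pi v\rangle^2}{\nm{X^\top\Pi v}^2}=\frac{\nm{\Pi v}^4}{\nm{X_{\rm t}^\top\Pi v}^2}\ge\frac{\nm{\Pi v}^2}{2s_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:width}]
Implicit constants here may depend on $q,L,\alpha,K,\sigma$. Put $\zeta=(n/s_k)^{1/L}$, which is at least $C^{1/L}$. Work on the events of Theorem~\ref{t:general}(ii), Lemma~\ref{l:z} and (G1). Then $z^2\asymp\bar z^2\asymp n/s_k$. Since $\Delta\le\rho^2+LK^2$,
\[
\bar z^{2/L}+\Delta\lesssim\zeta+n/m .
\]
Every $\nu_j$ is at most $LK^2$, so $u_\star\ge z^{2/L}-LK^2\gtrsim\zeta$ when $C$ is large. If $m\le n/2$, we also have $u_\star>-\nu_2\ge\rho_-^2-K^2$, and therefore $n/m\lesssim u_\star+K^2\lesssim u_\star$. If $m>n/2$, then $n/m<2$. In both cases $u_\star\gtrsim\zeta+n/m$. So the two sides of \eqref{e:A} have the same order, and
\[
\Xi\asymp\frac{s_k}m\cdot\frac{n/s_k}{\zeta+n/m}=\frac{n/\zeta}{m+n/\zeta}=\frac{m_\star}{m+m_\star}.
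\]
The last sentence of the corollary follows from (G2) and Proposition~\ref{p:opt}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:beta}]
Training interpolates by Proposition~\ref{p:opt}(ii). By \eqref{e:decomp}, $\nm{\Theta-\Tl}=\nm{V^{(0)\top}A^\top}$. Condition as in the proof of Theorem~\ref{t:general}(ii), and apply Lemma~\ref{l:gauss} with $v=0$ and $H=(\alpha^2/m)AA^\top\otimes I_{d-n}$. As $d-n\ge d/2\ge n$, this shows that $\nm{\Theta-\Tl}^2$ is within a constant factor of $q\alpha^2d\,\Gamma/m$. Now use parts (a) and (b) of Theorem~\ref{t:random}, together with $\alpha\le\rho\le3\alpha$ and $u(\bar z)\le\bar z^{2/L}$.
\end{proof}

\section{Discussion}\label{s:disc}

Under Gaussian initialization, an interpolating deep linear network equals $\Tl$ plus a conditionally Gaussian error on the null space of the data. We have determined the size of this error. It never improves the risk by more than a factor $1-O(n^{-1/2})$. At unit scale, it makes the width needed for benign overfitting grow with depth.

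Some cases remain open. For exactly identity middle layers and $L\ge3$, we have proved interpolation only under the conditions of Proposition~\ref{p:opt}(ii) or Lemma~\ref{l:lazy}. At other scales our risk bounds require either smoothing or interpolation as a hypothesis.

The estimates on $\Gamma$ also have gaps. Outside the first row of the table, they need not match when $n/2<m\lesssim n\ell$, or when $m\le n/2$ and $\rho^2\asymp\eta$. Near $m=n$ the matrix $U^{(0)}$ is badly conditioned, and we expect a peak in the risk for large $\alpha$. We do not know whether the factor $L$ in (b) or the factor $q\ell$ in (e) is necessary.

Finally, the proof of Theorem~\ref{t:general}(ii) applies unchanged to gradient descent whenever its iterates converge. The estimates on $\nm A$ use exact conservation of the imbalances, so extending them would require control of the drift caused by a positive step size.

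\appendix

\section{Additional Related Work}\label{a:related}

\subsection{Benign Overfitting and Implicit Bias}
The implicit bias of linear networks has been characterized for infinitesimal or specially structured initializations \cite{YKM21,Azu21}, and \cite{CLB22} derives risk bounds from the balanced two-layer case. Min et al.\ \cite{MTVM21} bound the distance to $\Tl$ for wide random two-layer networks. Gruber and Avron \cite{GA24} study initializations that lead to $\Tl$. The effect of width and depth on the test error of linear networks has also been computed by methods of statistical physics, for Gibbs distributions over the weights \cite{LS21} and for training dynamics in a proportional limit \cite{BP25}.

\subsection{Imbalance and Optimization}
Bah et al.\ \cite{BRTW22} bound each layer by a multiple of the $L$th root of the norm of the product, plus a constant that depends on the initialization. Marion and Chizat \cite{MC24} obtain two-sided estimates of this kind for one output and a small initialization. Our bound $\mu\le\bar z^{2/L}+\Delta$ is an explicit form of the same principle.

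Min, Vidal and Mallada \cite{MVM23} use cumulative imbalances to bound the convergence rate from below, and Proposition~\ref{p:opt}(ii) follows their approach. Al Mamun, Prapti and Ameen \cite{APA26} prove that this rate bound is optimal. Their extremal diagonal networks satisfy an equation of the same form as the one that defines $u_\star$.

Proposition~\ref{p:opt}(i) follows the strict saddle argument of \cite{BRTW22}, where the case $L=2$ is proved. Lemma~\ref{l:lazy} uses the familiar strategy of showing that the weights stay near their initial values \cite{DH19,ZLG20,CL23}. We add a time-weighted energy estimate, so that the condition number of $X$ enters only through its logarithm.

\section{Proofs of Proposition~\ref{p:opt} and Lemma~\ref{l:lazy}}\label{a:opt}

In this appendix all weights depend on time, and we work with the reduced network of Lemma~\ref{l:reduce}. Put $F=AU-Z$ and $G=2FSS^\top$. Let $A_j=W_L\cdots W_{j+1}$ and $B_j=W_{j-1}\cdots W_2U$, with $A_L=I_q$ and $B_1=I_n$. The gradient of $\cL$ with respect to layer $j$ is $A_j^\top GB_j^\top$. Since $S$ and $X$ have the same singular values,
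\begin{equation}\label{e:PL}
\nm G^2\ge4\smin^2(X)\,\cL .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:opt}]
\emph{Part (i).} Given the data, the reduced initialization has a density. For a smooth function, the set of initial points from which gradient flow converges to a critical point whose Hessian has a negative eigenvalue is Lebesgue null \cite[Section~6]{BRTW22}. So it suffices to find a direction of negative curvature at any limit with positive loss.

Let $M=W_{L-1}\cdots W_2$, with $M=I$ if $L=2$. We claim that $\mathrm{rank}\,M\ge m-q$. Let $L\ge3$. The matrix $T'$ has at most $q$ negative eigenvalues. By the eigenvalue comparison in Lemma~\ref{l:chain}(1), there is a subspace of dimension $m-q$ on which $T[f_1]\ge-\gamma$. On this subspace Lemma~\ref{l:chain}(3) gives $h_j\ge1-2\gamma>0$ for $1<j<L$, so $M$ is injective there. Neither of these two facts uses (G1)--(G3), so the claim holds almost surely.

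At a critical point with positive loss we have $G\ne0$ and $A^\top G=0$. Thus $\mathrm{rank}\,A<q\le\mathrm{rank}\,M$, and there is a vector $v$ with $Av=0$ and $\nm{Mv}=1$. Choose vectors $p,p'$ with $p^\top Gp'=-1$. For $\theta>0$, replace $U$ by $U+s\,vp'^\top$ and $W_L$ by $W_L+s\theta\,p(Mv)^\top$. The product becomes
\[
AU+s\theta\,p(Mv)^\top MU+s^2\theta\,pp'^\top .
\]
The coefficient of $s^2$ in the loss is $\theta^2\nm{p(Mv)^\top MUS}^2-\theta$, which is negative for small $\theta$.

\emph{Part (ii).} Suppose that the initialization is good. Under the first condition, \eqref{e:small} keeps $\sigma_q(A)$ bounded away from zero, and $-\dot\cL\ge\nm{A^\top G}^2\ge\sigma_q^2(A)\nm G^2$. Under the second condition, Lemma~\ref{l:chain}(1) gives
\[
\sigma_n^2(U)\ge\alpha^2/144-4\beta^2-\gamma,\qquad\smin^2(W_j)\ge1-4\beta^2-\gamma\quad(1<j<L).
\]
So $\sigma_n(B_L)$ stays bounded away from zero, and $-\dot\cL\ge\sigma_n^2(B_L)\nm G^2$. In both cases \eqref{e:PL} gives exponential decay.
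\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lazy}]
We have $\dot F=-\cK G$, where $\cK$ is the self-adjoint operator $\cK H=\sum_jA_jA_j^\top HB_j^\top B_j$. Put $w_1=\alpha$, $w_L=\beta$, and $w_j=1$ for $1<j<L$. Define
\[
\omega=\sum_{j=1}^L\frac{\alpha^2\beta^2}{w_j^2},\qquad v=\frac{\nm{\dot U}}{w_1}+\sum_{j=2}^L\frac{\nm{\dot W_j}}{w_j}.
\]
Fix a time $t$ with $\int_0^tv\le1/24$. We will show that in fact $\int_0^tv\le1/48$.

On $[0,t]$, the $n$ singular values of $U$ are within constant factors of $\alpha$, and the $q$ singular values of $W_L$ are within constant factors of $\beta$. The largest deviations from $1$ of the singular values of the middle layers sum to at most $\gamma/2+1/24<1/3$. So every product of consecutive middle layers has singular values in $[2/3,3/2]$. Consequently, with constants that do not depend on $L$,
\begin{equation}\label{e:K}
\frac\omega cI\preceq\cK\preceq c\omega I,\qquad\op{\dot\cK}\le c\omega v,\qquad v\le\frac{c\omega}{\alpha\beta}\nm G,\qquad\sigma_q(A)\ge\frac\beta c .
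\end{equation}

Write $F_0=F^{(0)}$ and $\Phi=\langle F,\cK^{-1}F\rangle$. Since $\langle F,G\rangle=2\cL$, \eqref{e:K} gives $\dot\Phi\le-4\cL+cv\Phi$. By Gr\"onwall's inequality,
\begin{equation}\label{e:intL}
\int_0^t\cL\,ds\le c\,\Phi(0)\le\frac{c\nm{F_0}^2}\omega .
\end{equation}
Let $t_0=1/(\omega\op X^2)$ and $t_1=1/(\omega\smin^2(X))$. We have $-\dot\cL=\langle G,\cK G\rangle\ge\omega\nm G^2/c$. Integrating by parts and using \eqref{e:intL},
\[
\int_0^t(s+t_0)\nm G^2\,ds\le\frac c\omega\Big(t_0\,\cL(0)+\int_0^t\cL\,ds\Big)\le\frac{c\nm{F_0}^2}{\omega^2}.
\]
By Lemma~\ref{l:data}, $\int_0^{t_1}(s+t_0)^{-1}ds=\log(1+t_1/t_0)\le c\ell$. So Cauchy--Schwarz gives
\[
\int_0^{\min\{t,t_1\}}\nm G\,ds\le\frac{c\sqrt\ell\,\nm{F_0}}\omega .
\]

Now suppose that $t>t_1$. The loss is nonincreasing, so \eqref{e:intL} gives $\cL(t_1)\le c\smin^2(X)\nm{F_0}^2$. While $\cL>0$, \eqref{e:PL} gives $-\frac d{ds}\sqrt\cL\ge\omega\smin(X)\nm G/c$, and $G=0$ when $\cL=0$. Hence $\int_{t_1}^t\nm G\,ds\le c\nm{F_0}/\omega$.

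Combining the two time ranges with \eqref{e:K}, we obtain
\[
\int_0^tv\,ds\le\frac{c\sqrt\ell\,\nm{F_0}}{\alpha\beta}\le\frac1{48}
\]
when $c_1$ is large enough. By continuity, $\int_0^tv$ never reaches $1/24$. Thus \eqref{e:K} and \eqref{e:intL} hold for all $t$. The first bounds $\sigma_q(A)$ from below, and the second forces the loss to zero.
\end{proof}

\end{document}
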